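# The Price of Narrow Keys: An Exact Exchange Rate Between Dimension and Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

To single out one of $N$ items, a softmax head needs keys with enough dimensions and logits with enough spread. We ask how much of one resource replaces the other when keys and queries may be chosen freely, under no norm constraint. For logits $q\cdot k_j+b_j$ with finitely many keys in $\mathbb R^d$, let the gap $\Gamma$ be the mean excess of the target's logit over that of an independently drawn target. We prove that the cross-entropy lies at most
$$\mathcal E_d(\Gamma)=\min_{0\le c<1}\Big[(1-c)\Gamma-\tfrac d2\ln(1-c^2)\Big]$$
below the target's entropy, and that this is best possible for every $d$ and every $\Gamma>0$. A head that gives each of $N$ equally likely items a majority therefore has $N\le 2e^{\mathcal E_d(\Gamma)}$, while unit keys reach $\frac14e^{\mathcal E_{d-1}(\Gamma)}$ for $d\ge2$. For heads without biases and $d\ge 2$, the least logit range exceeds the known floor $\ln(N-1)$ by order $d(N^{1/(d-1)}-1)^2$, up to an additive constant. Coming within $O(1)$ nats of the floor thus takes order $\ln^2N$ dimensions. The lower bounds rest on one sharp inequality: every centered, finitely supported random vector $X$ in $\mathbb R^d$ has an exchangeable copy $X'$ with $\mathbb E[X'\mid X]=cX$ that shares at most $-\frac d2\ln(1-c^2)$ nats with it, the Gaussian value.

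## 1 Introduction: two ledgers, one price

Bruce (2026, Proposition 14) charges a router separately for the dimension of its keys and for the range of its logits. Random unit keys in $\mathbb R^d$, matched at cosine $c$, support about $d\,C(c)$ nats of $\ln N$, where
$$C(c)=-\tfrac12\ln(1-c^2)$$
is the capacity of a Gaussian channel (Shannon, 1959). A majority on one of $N$ items needs a logit range of at least $\ln(N-1)$, by the dispersion argument of Veličković et al. (2025). That paper gives no rate of exchange between the two, but its measurements suggest that one exists. Its two-dimensional positional code needs a range quadratic in $N$, whereas its rotary code in $2\log_2N$ dimensions stays within a small factor of the floor.

We ask for that rate. **Among all keys in $\mathbb R^d$ and all queries, how little gain is enough to address $N$ items?**

The difficulty is that a head has no preferred geometry. Its keys might lie on a sphere, in an orthant or on any convex surface, and its queries need not resemble them. Capacity results for associative memories fix the geometry first, by taking random patterns (Lucibello & Mézard, 2024) or unit ones (Hu et al., 2024). Criteria for a critical temperature can instead start from given scores (Hayase & Karakida, 2026). The softmax bottleneck of Yang et al. (2018) limits the rank of the logits and ignores their size. The closest norm-free results we know are Alon's (2009) rank bound for perturbed identity matrices and Latała and Nayar's (2020) comparison of strong and weak moments in an arbitrary norm. Both use ranks of entrywise powers and lose constant factors.

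We find the exact rate when gain is measured by the mean logit gap. It is
$$\mathcal E_d(\Gamma)=\min_{0\le c<1}\big[d\,C(c)+(1-c)\,\Gamma\big].\tag{1}$$
The formula combines the two ledgers. Dimension pays for locating the target up to correlation $c$, gain pays for the remaining $1-c$, and the least total bounds what any head can do. The Gaussian capacity appears even though nothing is assumed to be Gaussian, random or normalized.

**Contributions.**

- A sharp bound on the information in a linear exchangeable copy of any finitely supported vector (Theorem 1). It also gives a sharp bound on the cost of entropic regularization in quadratic transport between finitely supported laws (Corollary 3).
- The exchange law between dimension and gap for cross-entropy, best possible for every $d$ and $\Gamma>0$ (Theorem 2).
- The same law for majorities, attained by unit keys up to one dimension and a factor of eight in $N$ (Proposition 4).
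- For heads without biases, the excess of the least logit range over its floor, within absolute constants, for all $N,d\ge2$ (Theorem 6).

All proofs are in Appendix A.

## 2 Heads, gaps and ranges

A *head of dimension $d$* has keys $k_1,\dots,k_N\in\mathbb R^d$ and biases $b_1,\dots,b_N\in\mathbb R$. On a query $q\in\mathbb R^d$ it gives item $j$ a weight proportional to $e^{s_j(q)}$, where $s_j(q)=q\cdot k_j+b_j$. Keys may repeat.

A *task* is a joint law of a query $Q$, with $\mathbb E|Q|<\infty$, and a target $J\in\{1,\dots,N\}$. Write $\mu$ for the law of $J$ and $m=\mathbb Ek_J$. The *loss* and the *gap* are
$$\mathcal L=\mathbb E\Big[\ln\sum_je^{s_j(Q)}-s_J(Q)\Big],\qquad
\Gamma=\mathbb E\Big[s_J(Q)-\sum_j\mu_js_j(Q)\Big]=\mathbb E\big[Q\cdot(k_J-m)\big].$$
The *range* $R$ is the supremum of $\max_js_j(q)-\min_js_j(q)$ over the task's queries, so $\Gamma\le R$. Gap and range depend only on the logits. For centered unit keys queried by $Q=\tau k_J$, the gap is the usual logit scale $\tau$.

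A head *addresses $N$ items with weight $w$* if each item $i$ has a query $q_i$ that gives it weight at least $w$. Its gap and range then refer to uniform $J$ and $Q=q_J$. A *majority* means $w=\frac12$.

For $\Gamma\ge0$, the minimizer in (1) gives the parametric form
$$\Gamma=\frac{d\,c}{1-c^2},\qquad \mathcal E_d(\Gamma)=d\Big[\frac c{1+c}+C(c)\Big].\tag{2}$$
The function $\mathcal E_d$ is increasing, satisfies $\mathcal E_d(\Gamma)=d\,\mathcal E_1(\Gamma/d)$, and obeys
$$\frac d2\ln\Big(1+\frac{2\Gamma}d\Big)\le\mathcal E_d(\Gamma)\le\frac d2\Big[1+\ln\Big(1+\frac\Gamma d\Big)\Big].\tag{3}$$

## 3 A linear copy never needs more than the Gaussian information

To bound a head, we replace its target by a noisy copy. The copy should keep a fixed fraction of the target's key on average, so that every query loses the same fraction of its gap. It should also reveal as little as possible about the target.

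**Theorem 1** (Linear copies). *Let $k_1,\dots,k_N\in\mathbb R^d$, let $J$ have any law on $\{1,\dots,N\}$, and put $m=\mathbb Ek_J$. For every $c\in[0,1)$ there is an exchangeable pair $(J,J')$ with*
$$\mathbb E[k_{J'}-m\mid J]=c\,(k_J-m)\qquad\text{and}\qquad I(J;J')\le d\,C(c).$$
*For no $d$ and $c$ does a smaller bound hold for all keys and laws.*

Pairs with linear regression are the starting point of Stein's (1986) method. One always exists: keep $J$ with probability $c$ and redraw it otherwise. That pair can share about $c\ln N$ nats, whereas the theorem's bound does not depend on $N$. For a Gaussian vector, adding Gaussian noise gives the same bound, as in the information-constrained transport of Bai et al. (2023). For other laws, such noise changes the marginal.

**Where the constant comes from.** The proof uses the stochastic localization of Eldan (2013), which reveals the key through small observations whitened by the current covariance. Its use for decompositions of low information is due to Eldan (2020); see also El Alaoui and Montanari (2022).

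Draw two targets from one posterior. If they are charged for everything the observations reveal, the resulting bound is $-\frac d2\ln(1-c)$, which has the wrong order at small $c$ and the wrong constant at large $c$. Our step is to notice that the two targets together reveal more about each observation than either does alone. Subtracting that surplus gives exactly $C(c)$ per dimension. A maximum principle on the simplex then replaces stochastic calculus.

## 4 Dimension and gain trade at the Gaussian rate

**Theorem 2** (The exchange law).

*(a) For every head of dimension $d$ and every task,*
$$H(J)-\mathcal L\le\mathcal E_d(\Gamma).$$

*(b) For every $d\ge1$ and $\Gamma>0$, the supremum of $H(J)-\mathcal L$ over heads of dimension $d$ and tasks of gap $\Gamma$ equals $\mathcal E_d(\Gamma)$. It is approached with uniform targets as $N\to\infty$.*

Part (a) allows noisy queries and unequal target frequencies. It therefore also applies to the softmax output layer of a language model, where $H(J)$ is the unigram entropy. However the queries are computed, a loss $\ell$ nats below that entropy requires a gap of at least $\mathcal E_d^{-1}(\ell)$.

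**The same law in transport.** For two laws on $\mathbb R^d$, let $\mathrm{OT}_\varepsilon$ be the minimum over couplings of $\frac12\mathbb E|X-Y|^2+\varepsilon I(X;Y)$.

**Corollary 3** (The cost of entropic regularization). *Take two finitely supported laws on $\mathbb R^d$. Let $\Gamma$ be the amount by which the cost of their independent coupling exceeds $\mathrm{OT}_0$. For every $\varepsilon>0$,*
$$\mathrm{OT}_\varepsilon-\mathrm{OT}_0\le\varepsilon\,\mathcal E_d(\Gamma/\varepsilon),$$
*and no smaller function of $d$, $\Gamma$ and $\varepsilon$ is a bound.*

Genevay et al. (2019) bound this difference through diameters and Lipschitz constants. Carlier et al. (2023) obtain the leading term $\frac d2\varepsilon\ln(1/\varepsilon)$, with a remainder that depends on the marginals. For the quadratic cost, Corollary 3 gives the exact worst case at every $\varepsilon$. It resembles Fathi's (2018) transport form of the Blaschke–Santaló inequality, which also has Gaussian extremizers and has a stochastic proof (Courtade et al., 2024). We use neither result.

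**Every item at once.** Theorem 2 concerns a mean loss. Asking for a fixed weight on every item changes little.

**Proposition 4** (Addressing). *Let $0<w<1$ and $\Gamma>0$.*

*(a) A head of dimension $d$ that addresses $N$ items with weight $w$ and gap at most $\Gamma$ has $N\le w^{-1}e^{\mathcal E_d(\Gamma)}$.*

*(b) For $d\ge2$, some head with unit keys, no biases and queries $q_i=\Gamma k_i$ addresses at least $\frac{1-w}{4w}e^{\mathcal E_{d-1}(\Gamma)}$ items with weight $w$. Its gap is at most $\Gamma$ and its range at most $2\Gamma$.*

Part (b) is a standard random-coding construction; the content is that by (a) nothing does much better. The proposition also prices the sampling router of Bruce (2026, Proposition 2), which needs weight $1-2^{-1/M}$ when it keeps the best of $M$ samples. At that weight the largest $N$ lies between $\frac M4e^{\mathcal E_{d-1}(\Gamma)}$ and $2Me^{\mathcal E_d(\Gamma)}$.

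Let $\Gamma^*(N,d)$ be the infimum of the gap over heads of dimension $d$ that give each of $N$ items a majority.

**Corollary 5** (The least gap). *For $N,d\ge2$,*
$$\mathcal E_d^{-1}\big(\ln(N/2)\big)\le\Gamma^*(N,d)\le\mathcal E_{d-1}^{-1}\big(\ln 4N\big).$$
*The two bounds have ratio tending to one if $N\to\infty$ and $\ln N=o(d^2)$.*

For example, a million items in 16 dimensions need a gap, and hence a range, above 26 nats. The floor $\ln(N-1)$ asks for 13.8.

## 5 The floor needs $\ln^2N$ dimensions

The range counts the lowest logit as well as the mean one, so it can be larger than the gap. Let $R^*(N,d)$ be the infimum of the range over heads of dimension $d$, without biases, that give each of $N$ items a majority. By Proposition 4, $R^*$ lies between the lower bound of Corollary 5 and twice its upper bound. The next result measures its distance from the floor.

**Theorem 6** (The excess range). *There are absolute constants $0<A_1<A_2$ such that, for all $N,d\ge2$,*
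$$A_1\le\frac{1+R^*(N,d)-\ln(N-1)}{1+d\,\big(N^{1/(d-1)}-1\big)^2}\le A_2 .$$

Three consequences follow.

- **Near the floor.** The range is $\ln N+O(1)$ exactly when $d=\Omega(\ln^2N)$. The construction uses concatenated one-hot keys, in the manner of Kautz and Singleton (1964).
- **Logarithmic width.** With $2\log_2N$ dimensions, Corollary 5 forces a range of at least $1.25\ln N$ for large $N$. This holds for every code, rotary or not.
- **Fixed width.** For fixed $d\ge2$ the range has order $N^{2/(d-1)}$, the exponent familiar from cap coverings of convex bodies (Bárány & Larman, 1988). So the quadratic growth that Bruce (2026) measured for one two-dimensional code is unavoidable for all such codes without biases.

| Regime, as $N\to\infty$ | Least gap $\Gamma^*$ | Least range $R^*$ |
|---|---|---|
| $\ln N=o(d)$ | $\ln N+(\frac12+o(1))\frac{\ln^2N}d+O(1)$ | $\ln N+\Theta\big(\frac{\ln^2N}d\big)+O(1)$ |
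| $\ln N/d\to y\in(0,\infty)$ | $(1+o(1))\,d\,\mathcal E_1^{-1}(y)$ | from $\Gamma^*$ to $(2+o(1))\Gamma^*$ |
| $d\ll\ln N\ll d^2$ | $(1+o(1))\,\frac de\,N^{2/d}$ | from $\Gamma^*$ to $(2+o(1))\Gamma^*$ |

Table 1: What a majority on every item costs.

## 6 The sphere sets the price

The freedom to choose a geometry buys almost nothing in gap. However keys and queries are designed, their capacity is at most eight times what unit keys reach with one more dimension. As $\Gamma/d$ grows, the marginal value of gain falls from one nat of $\ln N$ per nat of gap to $d/2$ nats per factor of $e$.

**Limits.** The exact constant is for the gap. For the range, a factor of two remains in the last two rows of Table 1, and the constant in the first row is not determined. The theorems treat one softmax whose biases do not depend on the query. A table of relative-position biases falls outside this class, as does a router with several stages. We prove what a head can express and make no claim about what training finds.

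## A Proofs

We use the Gibbs variational inequality: for laws $P,P_0$ on a finite set and any real function $f$,
$$\mathrm{KL}(P\,\|\,P_0)\ge\mathbb E_Pf-\ln\mathbb E_{P_0}e^f.\tag{4}$$
With $P_0$ uniform, it reads $\ln\sum_je^{f_j}\ge\mathbb E_Pf+H(P)$.

### A.1 The exchange function

Let $a=\Gamma/d\ge0$. Since $C'(c)=c/(1-c^2)$ increases from $0$ to $\infty$, the minimizer in (1) solves $a=c/(1-c^2)$. This gives (2) and $\mathcal E_d'(\Gamma)=1-c$. At the minimizer,
$$\frac1{1-c}=1+(1+c)a\le1+2a,\qquad\frac1{1-c^2}=1+ca\le1+a.$$
Integrating $\mathcal E_d'\ge1/(1+2a)$ gives the lower bound in (3). The second inequality and $c/(1+c)\le\frac12$ give the upper bound. From (2) we also obtain
$$\mathcal E_1(a)=a-\tfrac12a^2+O(a^3)\quad(a\to0),\qquad\mathcal E_1(a)=\tfrac12\ln(ea)+o(1)\quad(a\to\infty).\tag{5}$$

### A.2 Linear copies

*Proof of Theorem 1.* Fix the keys. For a law $\mu$ with mean key $m$, call a symmetric nonnegative matrix $\pi$ a *$c$-pair for $\mu$* if, for all $i$,
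$$\sum_j\pi_{ij}=\mu_i,\qquad\sum_j\pi_{ij}k_j=\mu_i\big(ck_i+(1-c)m\big).\tag{6}$$
These matrices form a compact set, which contains
$$\pi^0(\mu,c)=c\,\mathrm{diag}(\mu)+(1-c)\mu\mu^\top.$$
Mutual information is continuous on joint laws over a finite set, so it has a minimum $\mathcal I(\mu,c)$ over $c$-pairs. We must show that $\mathcal I(\mu,c)\le dC(c)$.

*Step 1: $\mathcal I$ is upper semicontinuous for $c<1$.* Let $\pi$ be optimal at $(\mu,c)$, let $S$ be the support of $\mu$, and put $\Delta=\pi-\pi^0(\mu,c)$. This symmetric matrix vanishes outside $S\times S$ and satisfies $\sum_j\Delta_{ij}=0$ and $\sum_j\Delta_{ij}k_j=0$.

Fix $\theta\in(0,1)$. For every $(\mu',c')$, the matrix $\pi^0(\mu',c')+\theta\Delta$ satisfies (6) for $(\mu',c')$ and is nonnegative outside $S\times S$. At $(\mu,c)$ it equals $(1-\theta)\pi^0(\mu,c)+\theta\pi$, which is strictly positive on $S\times S$. It is therefore a $c'$-pair for $\mu'$ whenever $(\mu',c')$ is close to $(\mu,c)$. Hence
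$$\limsup_{(\mu',c')\to(\mu,c)}\mathcal I(\mu',c')\le I\big((1-\theta)\pi^0(\mu,c)+\theta\pi\big).$$
Letting $\theta\to1$ proves the claim.

*Step 2: one observation.* Fix $\mu$ and $c\in(0,1)$, and suppose that the covariance of the key has rank $r\ge1$. For $j\in S$, write $k_j-m=Au_j$, where $A$ is an injective $d\times r$ matrix and
$$\sum_j\mu_ju_j=0,\qquad\sum_j\mu_ju_ju_j^\top=I_r.$$
For small $t>0$, let $W$ be uniform on $\{-\sqrt t,\sqrt t\}^r$, and define
$$\mu^W_j=\mu_j(1+W\cdot u_j)\quad(j\in S),\qquad c_t=\frac{c-t}{1-t}.$$
Then $c_t\in(0,c)$, and $\mu^W$ is a law on $S$ under which $u_j$ has mean $W$.

Given $W$, draw $(J,J')$ from an optimal $c_t$-pair for $\mu^W$. Unconditionally, the pair is exchangeable and $J$ has law $\mu$. Bayes' rule gives
$$\mathbb E[W\mid J=j]=\mathbb E\big[W(1+W\cdot u_j)\big]=t\,u_j.$$
Also $\mathbb E[u_{J'}\mid J,W]=c_tu_J+(1-c_t)W$. Therefore
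$$\mathbb E[u_{J'}\mid J]=\big(c_t+(1-c_t)t\big)u_J=c\,u_J,\tag{7}$$
and the law of $(J,J')$ is a $c$-pair for $\mu$.

*Step 3: the cost of the observation.* Expanding each term in entropies shows that
$$I(J;J')=I(J;J'\mid W)+I(J;W)+I(J';W)-I(J,J';W).\tag{8}$$
The first term on the right is $\mathbb E\,\mathcal I(\mu^W,c_t)$. In the estimates below, implied constants depend only on the fixed vectors $u_j$, and not on the pairs chosen in Step 2.

Since $(1+x)\ln(1+x)=x+x^2/2+O(|x|^3)$,
$$I(J;W)=I(J';W)=\mathbb E\,\mathrm{KL}(\mu^W\|\mu)=\frac{rt}2+O(t^{3/2}).$$

For the last term, apply (4) with $P$ the law of $(J,J',W)$, with $P_0$ the product of the laws of $(J,J')$ and $W$, and with
$$f=\frac{W\cdot(u_J+u_{J'})}{1+c}=O(\sqrt t).$$
Under $P$, both $u_J$ and $u_{J'}$ have conditional mean $W$ given $W$, so $\mathbb E_Pf=2rt/(1+c)$. Under $P_0$, $f$ has mean zero, and (7) gives
$$\mathbb E_{P_0}f^2=\frac{t\,\mathbb E|u_J+u_{J'}|^2}{(1+c)^2}=\frac{2rt}{1+c}.$$
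Hence $\ln\mathbb E_{P_0}e^f=rt/(1+c)+O(t^{3/2})$, and
$$I(J,J';W)\ge\frac{rt}{1+c}-O(t^{3/2}).$$
Substituting in (8) and using $r\le d$ yields
$$\mathcal I(\mu,c)\le\mathbb E\,\mathcal I(\mu^W,c_t)+\frac{dc}{1+c}\,t+O(t^{3/2}).\tag{9}$$

*Step 4: a maximum principle.* Fix $c_0<1$ and $\delta>0$, and put $F(c)=dC(c)+\delta c$. By Step 1, $\mathcal I(\mu,c)-F(c)$ attains a maximum over all laws $\mu$ and all $c\in[0,c_0]$.

Suppose that this maximum is positive and is attained at $(\mu,c)$. Then $c>0$ and $r\ge1$, since otherwise the independent pair satisfies (6) and $\mathcal I(\mu,c)=0$. Maximality gives
$$\mathcal I(\mu^W,c_t)\le\mathcal I(\mu,c)-F(c)+F(c_t).$$
With (9), this implies
$$F(c)-F(c_t)\le\frac{dc}{1+c}\,t+O(t^{3/2}).$$
But $c-c_t=(1-c)t+O(t^2)$, so the left side equals
$$\Big(\frac{dc}{1+c}+\delta(1-c)\Big)t+O(t^2).$$
This is a contradiction for small $t$. Thus $\mathcal I(\mu,c)\le F(c)$ throughout. Letting $\delta\to0$ and $c_0\to1$ proves the bound. Its sharpness is shown in Appendix A.3. □

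### A.3 The exchange law

*Proof of Theorem 2.* *Part (a).* Fix $c\in[0,1)$. Draw $J'$ from $J$ as in Theorem 1, conditionally independently of $Q$ given $J$. Apply (4) to the conditional law of $J'$ given $(Q,J)$ and take expectations:
$$\mathbb E\ln\sum_je^{s_j(Q)}\ge\mathbb E\,s_{J'}(Q)+H(J'\mid J).$$
The biases cancel in $\mathbb E[s_J(Q)-s_{J'}(Q)]$, because $J$ and $J'$ have the same law. The regression identity makes this expectation $(1-c)\Gamma$. Also $H(J'\mid J)\ge H(J)-dC(c)$. Hence
$$\mathcal L\ge H(J)-dC(c)-(1-c)\Gamma,$$
and optimizing over $c$ gives the claim.

*Part (b).* Put $a=\Gamma/d$ and let $c$ solve $a=c/(1-c^2)$. Index $N=2^{nd}$ items by $n$-tuples of vectors in $\{-1,1\}^d$. Let each key be the sum of its tuple divided by $\sqrt n$. For uniform $J$, the vector $X=k_J$ has mean zero and identity covariance. Set
$$Q=aX,\qquad b_j=-\frac{ac}2|k_j|^2.$$
The gap is $ad=\Gamma$. Up to a term independent of $j$, the logit $s_j(Q)$ equals $g(X,k_j)$, where
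$$g(x,y)=dC(c)+a\,x\cdot y-\frac{ac}2\big(|x|^2+|y|^2\big).$$
Let $Y$ be an independent copy of $X$. Jensen's inequality gives
$$\ln N-\mathcal L\ge\mathbb Eg(X,X)-\ln\mathbb Ee^{g(X,Y)}=\mathcal E_d(\Gamma)-\ln\mathbb Ee^{g(X,Y)}.$$

It remains to show that $\mathbb Ee^{g(X,Y)}\to1$ as $n\to\infty$. The function $e^g$ is the density of a pair of $c$-correlated standard Gaussian vectors relative to an independent pair. Its mean under the independent pair is therefore one.

With $\gamma=c/(1+c)<\frac12$, we have $2g(x,y)\le2dC(c)+\gamma(|x|^2+|y|^2)$. For an independent standard Gaussian vector $G$, the inequality $\cosh x\le e^{x^2/2}$ gives
$$\mathbb Ee^{\gamma|X|^2}=\mathbb Ee^{\sqrt{2\gamma}\,G\cdot X}\le\mathbb Ee^{\gamma|G|^2}=(1-2\gamma)^{-d/2}.$$
So $e^{g(X,Y)}$ is bounded in $L^2$ uniformly in $n$. The central limit theorem and uniform integrability give the limit. □

*Sharpness in Theorem 1.* Suppose a bound below $dC(c)$ held for some $c\in(0,1)$. The proof of part (a) would then give a bound below $\mathcal E_d(\Gamma)$ at $\Gamma=dc/(1-c^2)$, contradicting part (b). At $c=0$ the bound is zero. □

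*Proof of Corollary 3.* Let $(X,Y)$ attain $\mathrm{OT}_0$, so that $\Gamma=\mathbb E[X\cdot(Y-\mathbb EY)]$. Draw $Y'$ from $Y$ by Theorem 1, conditionally independently of $X$. Then $I(X;Y')\le dC(c)$ by data processing, and
$$\tfrac12\mathbb E|X-Y'|^2=\mathrm{OT}_0+(1-c)\Gamma.$$
Minimizing over $c$ gives the bound.

For sharpness, take $\Gamma>0$ and rescale so that $\varepsilon=1$. Let both marginals be the law of $\sqrt a\,X$ from part (b). Then $\mathrm{OT}_0=0$ and the independent cost is $ad=\Gamma$. For any coupling $(X,X')$ of the law of $X$ with itself, (4) with $f=g$ gives
$$I(X;X')+\tfrac a2\mathbb E|X-X'|^2\ge dC(c)+(1-c)ad-o(1).$$
The error does not depend on the coupling, and the right side tends to $\mathcal E_d(\Gamma)$. □

### A.4 Addressing

We first record the random-coding step. Deleting keys only raises the weights of the remaining ones and cannot increase the range.

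**Lemma 7** (Expurgation). *Let $k,k'$ be independent with a common law on the unit sphere, let $\tau>0$, and put $\theta=\mathbb Ee^{\tau(k\cdot k'-1)}$. Some keys from the support of this law, with queries $q_i=\tau k_i$ and no biases, address at least $(1-w)/(4w\theta)$ items with weight $w$.*

*Proof.* Put $\gamma=(1-w)/w$ and draw $M=\lfloor\gamma/(2\theta)\rfloor+1$ independent keys. Item $i$ has weight $1/(1+T_i)$, where
$$T_i=\sum_{j\ne i}e^{\tau(k_i\cdot k_j-1)},\qquad\mathbb ET_i\le\gamma/2.$$
By Markov's inequality, $T_i\le\gamma$ with probability at least $\frac12$. Some draw therefore has at least $M/2\ge\gamma/(4\theta)$ such items. Delete the others. □

*Proof of Proposition 4.* *Part (a).* Here $H(J)=\ln N$ and $\mathcal L\le\ln(1/w)$. Apply Theorem 2(a).

*Part (b).* Let $U$ be uniform on the unit sphere of $\mathbb R^d$, and put $Z(\tau)=\mathbb Ee^{\tau U_1}$ and $n=d-1$. The radial function $x\mapsto\mathbb Ee^{x\cdot U}$ equals its own Laplacian, so $Z''+nZ'/\tau=Z$. Since $\ln Z$ is convex, $B=Z'/Z\in[0,1)$ satisfies
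$$0\le B'=1-B^2-nB/\tau.$$
Thus $B/(1-B^2)\le\tau/n$, a classical bound on Bessel ratios (Amos, 1974). By Appendix A.1, this says that $1-B(\tau)\ge\mathcal E_n'(\tau)$. Integrating from zero gives
$$\tau-\ln Z(\tau)\ge\mathcal E_n(\tau).$$
Apply Lemma 7 with $\tau=\Gamma$ and $\theta=e^{-\Gamma}Z(\Gamma)$. The resulting head has gap $\Gamma(1-|m|^2)\le\Gamma$, and its logits lie in $[-\Gamma,\Gamma]$. □

*Proof of Corollary 5.* The bounds are Proposition 4 with $w=\frac12$. For the upper bound, delete any surplus keys; the gap keeps the form $\Gamma(1-|m|^2)$.

For their ratio, write $y=\mathcal E_1(a)$ and let $c$ be as in (2). Then
$$\frac{\mathrm d\ln a}{\mathrm dy}=\frac1{a(1-c)}=1+\frac1c\le3+\frac2y,$$
because $y\le2c$ when $c\le\frac12$. Put $y_1=\ln(N/2)/d$ and $y_2=\ln(4N)/(d-1)$. The hypotheses give $d\to\infty$, $y_2-y_1\to0$ and $y_2/y_1\to1$. Integrating the displayed bound from $y_1$ to $y_2$ shows that $\mathcal E_1^{-1}(y_2)/\mathcal E_1^{-1}(y_1)\to1$. □

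The gap column of Table 1 follows from Corollary 5 and (5).

### A.5 The range

*Proof of Theorem 6.* Put $n=d-1$ and $x=(\ln N)/n$, and let $D=1+d(e^x-1)^2$ be the denominator in the theorem. We always have $D\ge1+(\ln N)^2/d$. When $x$ is bounded above, $D$ has order $1+(\ln N)^2/d$. When $x$ is bounded away from zero, $D$ has order $de^{2x}$.

*Upper bound, wide keys.* Let $v=\lceil\ln4N\rceil$ and suppose $d\ge7v$. Put $p=\lfloor d/v\rfloor$, so that $p\ge7$ and $p\ge7d/(8v)$. Form a random unit key by concatenating $v$ independent uniform one-hot vectors in $\mathbb R^p$, dividing by $\sqrt v$ and padding with zeros. Take
$$\tau=\ln4N+7v/p\le2v.$$
Two independent keys agree in each block with probability $1/p$. Therefore
$$\theta=e^{-\tau}\Big(1+\frac{e^{\tau/v}-1}p\Big)^v\le e^{-\tau+7v/p}=\frac1{4N},$$
where we used $e^2-1<7$. Lemma 7 gives majorities on $N$ items. All logits lie in $[0,\tau]$, so
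$$R^*\le\ln4N+8v^2/d.$$
The numerator in the theorem is thus $O(1+(\ln N)^2/d)=O(D)$.

*Upper bound, narrow keys.* Suppose $d<7v$. Since $v\le4.5\ln N$ for $N\ge2$, we have $x\ge1/32$. By (3) and Proposition 4(b), the choice $\Gamma=\frac n2\big((4N)^{2/n}-1\big)$ gives majorities on $N$ items. Hence
$$R^*\le2\Gamma\le16ne^{2x}=O(D).$$

For the lower bounds, fix a head without biases that gives majorities on $N$ items with range $R$. Let $K\ge2$ be a large absolute constant.

*Lower bound for $x\le K$.* Put $\ell=\ln(N/2)$ and $c=\ell/(2Kd)\in[0,\frac12]$. Then $C(c)\le\frac23c^2$. Proposition 4(a) and $\Gamma\le R$ give $\ell\le\frac23dc^2+(1-c)R$. It follows that
$$R-\ell\ge\frac{c\ell-\frac23dc^2}{1-c}\ge\frac{\ell^2}{3Kd}.$$
So $1+R-\ln(N-1)\ge1-\ln2+\ell^2/(3Kd)$, which is at least a constant multiple of $D$.

*Lower bound for $x>K$.* We remove one dimension by turning a coordinate into a bias. We claim that
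$$N\le4d^2e^{\mathcal E_n(2R)}.\tag{10}$$
If the keys lie in an affine hyperplane, the same weights come from a head of dimension $n$, and Proposition 4(a) gives (10).

Otherwise $\|q\|=\max_{j,l}q\cdot(k_j-k_l)$ is a norm. Each query is nonzero, since $N\ge3$. An item with a majority has the largest logit, so multiplying its query by a factor of at least one preserves its majority. We may therefore assume that $\|q_i\|=R$ for all $i$.

By Auerbach's lemma, every $d$-dimensional normed space has coordinates in which
$$\max_a|q^{(a)}|\le\|q\|\le\sum_a|q^{(a)}|.$$
Use these for queries and the dual coordinates for keys. Each query has a coordinate $a$ with $R/d\le|q^{(a)}|\le R$; choose one. Group the queries by $a$, by the sign of $q^{(a)}$, and by the integer $b\in[0,\log_2d]$ with
$$2^{-b-1}R<|q^{(a)}|\le2^{-b}R.$$
There are at most $2d(1+\log_2d)\le2d^2$ groups.

Within a group, multiply each query by a factor in $[1,2)$ so that all have the same coordinate $a$. Delete the keys of the items outside the group. Majorities persist, and the range is at most $2R$. Coordinate $a$ now contributes a bias that does not depend on the query, so this is a head of dimension $n$. By Proposition 4(a), the group has at most $2e^{\mathcal E_n(2R)}$ items. This proves (10).

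Since $2d\le4^n$, we have $(4d^2)^{2/n}\le256$. Inequalities (3) and (10) then give
$$1+\frac{2R}n\ge\frac{e^{2x}}{256\,e}.$$
For $K$ large enough and $x>K$, this implies both $R\ge ne^{2x}/(1024e)$ and $R\ge2nx=2\ln N$. Hence
$$R-\ln(N-1)\ge R/2\ge\frac{ne^{2x}}{2048\,e},$$
which is again at least a constant multiple of $D$. □
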